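# Random Walk Learning under Every Product Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Jackson and Wimmer learned thresholds of parities (TOP) from a uniform random walk in quasi-polynomial time. They asked whether polynomial time is possible, whether TOP can be learned from a product random walk, and whether the biases of such a walk must be bounded. We answer all three questions. Under every product distribution on $\{-1,1\}^n$, unknown and arbitrarily biased, TOP of weight $W$ is learnable from the random walk in time polynomial in $n$, $W$ and $1/\epsilon$. The polynomial does not depend on the distribution. In the same model we learn DNF and depth-two threshold circuits of polynomial top weight, and we agnostically learn halfspaces, parities and decision trees, in time polynomial in $n$, the size and $1/\epsilon$. Our hypotheses are not proper, and for agnostic parity learning this is unavoidable unless NP = RP. The main tool is a passive weak learner that succeeds whenever the target is correlated with a product of one-variable functions.

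**Keywords:** computational learning theory, random walks, product distributions, TOP learning, agnostic learning

## 1. Introduction

The Harmonic Sieve (Jackson, 1997) uses membership queries to learn DNF and thresholds of parities with respect to the uniform distribution. Its queries serve one purpose, which is to find large Fourier coefficients by the method of Goldreich and Levin (1989) and Kushilevitz and Mansour (1993). Bshouty et al. (2005) discovered that for DNF the queries can be replaced by passive observation of a random walk. We study how far this replacement can go.

For $\mu\in[-1,1]^n$, let $\mathcal D_\mu$ be the distribution on $\{-1,1\}^n$ with independent bits of means $\mu_1,\dots,\mu_n$. The following model is due to Jackson and Wimmer (2014).

**Definition 1** *The product random walk oracle for $f$ holds a point $x$, initially drawn from $\mathcal D_\mu$. On each call it picks $i\in[n]$ uniformly, redraws $x_i$ with mean $\mu_i$, and reports $\langle i,x,f(x)\rangle$. The error of a hypothesis is measured under $\mathcal D_\mu$.*

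**Definition 2** *A TOP of weight $W$ is the sign of an integer combination of parities whose coefficients have total magnitude at most $W$.*

The method of Bshouty et al. detects only low-degree coefficients, and they left TOP open. Roch (2007) learned TOP from a walk that visits the coordinates in cyclic order. He also proved a statistical query lower bound for pairs of examples at a fixed noise rate. For the uniform walk, Jackson and Wimmer learned TOP in time $n^{O(\log(W/\epsilon))}$, the best bound that we know of.

Biased walks raise two further obstacles. The first is that a parity need not have any large coefficient in the Fourier basis of $\mathcal D_\mu$: at constant bias, all coefficients of the $n$-bit parity are exponentially small. Jackson and Wimmer observed this and obtained no result for TOP under biased walks. The second is that their DNF and junta algorithms require $\mathcal D_\mu$ to be *$c$-bounded*, meaning $|\mu_i|\le1-c$, and slow down as $c$ shrinks. The membership query algorithms for DNF of Jackson (1997) and Feldman (2012) make the same assumption. Jackson and Wimmer closed with three questions:

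1. Is TOP learnable in polynomial time from the uniform walk?
2. Is TOP learnable, even in quasi-polynomial time, from product walks?
3. Can $c$-boundedness be removed?

### 1.1 Our Results

A *product function* has the form $h(x)=\prod_i h_i(x_i)$ with complex-valued $h_i$. It is *bounded* if $|h_i|\le1$ for all $i$. The *product norm* of a function $c$ is the infimum of $\sum_j|\beta_j|$ over all expressions $c=\sum_j\beta_jh^{(j)}$ in bounded product functions. Our main result is the following.

**Theorem 3** *There is an algorithm that, given $W\ge1$, $\epsilon>0$ and a product random walk oracle for any $f:\{-1,1\}^n\to\{-1,1\}$ and any unknown $\mu\in[-1,1]^n$, runs in time $\mathrm{poly}(n,W,1/\epsilon)$ and with high probability outputs a hypothesis $H$ such that*

$$\Pr[H\ne f]\le\tfrac12\,\mathbf E[\max(0,1-fc)]+\epsilon$$

*for every real-valued $c$ of product norm at most $W$.*

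**Corollary 4** *For every unknown product distribution on $\{-1,1\}^n$, the following hold in the product random walk model, with improper hypotheses.*

*(a) TOP of weight $W$, DNF with $W$ terms, and thresholds of arbitrary halfspaces with integer top weights of total magnitude $W$ are learnable in time $\mathrm{poly}(n,W,1/\epsilon)$.*

*(b) Parities, halfspaces and decision trees with $W$ leaves are agnostically learnable, to error $\mathrm{Opt}+\epsilon$, in time $\mathrm{poly}(n,W,1/\epsilon)$.*

Part (a) answers the first two questions, and the third for DNF. Proposition 17 answers the third for juntas. For comparison with part (b), polynomial regression agnostically learns halfspaces from independent examples under arbitrary product distributions in time $n^{\mathrm{poly}(1/\epsilon)}$ (Blais et al., 2010). The fully polynomial algorithm of Chandrasekaran et al. (2025), also from independent examples, is for the uniform distribution and has a weaker error guarantee than $\mathrm{Opt}+\epsilon$.

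Theorem 3 follows by boosting from a weak learner, which takes the place of Fourier detection.

**Theorem 5** *There are an absolute constant $C$ and an algorithm with the following property. Given $0<\theta\le1/2$ and a product random walk oracle for any $f:\{-1,1\}^n\to[-1,1]$ and any unknown $\mu$, it runs in time $\mathrm{poly}(n,1/\theta)$ and outputs a function $\psi:\{-1,1\}^n\to[-1,1]$. If $|\mathbf E[fh]|\ge\theta$ for some bounded product function $h$, then with high probability $\mathbf E[f\psi]\ge(\theta/n)^C$.*

The degrees of our polynomials are absolute constants, but they are enormous, and we have not tried to reduce them. Time is counted in real arithmetic operations, as described in Section 2.

Several ingredients come from elsewhere.

- Compressing a tensor one factor at a time underlies matrix product state tomography (Cramer et al., 2010), its agnostic version (Bakshi et al., 2024), and implicit moment estimation (Li and Liu, 2022; Diakonikolas and Kane, 2024).
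- Bakshi et al. also maintain a small, well-separated list of product states.
- Our Gaussian rounding adapts the reweighting idea of Barak et al. (2015).
- The booster is that of Kalai and Kanade (2009).

The algorithms of Bakshi et al. work with a prefix of the coordinates, which in our setting would mean redrawing the prefix while holding the other bits fixed. A random walk almost never does this. Our contribution is a different tensor, which the walk can estimate with variance at most one at any bias, together with a coarse-to-fine search that needs only $O(\log(1/\theta))$ of its factors at each scale.

## 2. Preliminaries

We count arithmetic operations on real numbers, and we allow eigendecompositions and Gaussian sampling at polynomial cost. Hypotheses can be evaluated in polynomial time. Means of random variables with bounded second moment are estimated by medians of averages. We assume that all such estimates meet their tolerances, which costs only logarithmic factors. Throughout, $n\ge2$.

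The algorithm uses the walk only through the following oracle. A *noisy pair at rate $p$* is a tuple $(x,y,U,f(x),f(y))$ in which $x\sim\mathcal D_\mu$, the set $U$ contains each coordinate independently with probability $p$, and $y$ is $x$ with the coordinates in $U$ redrawn.

**Lemma 6 (Bshouty et al., 2005; Jackson and Wimmer, 2014)** *For any $p$, independent noisy pairs can be generated from the walk, without knowing $\mu$, in $O(n\log n)$ expected steps each.*

**Proof** Wait until every coordinate has been redrawn, and call the current point $x$. Draw $k$ from $\mathrm{Binomial}(n,p)$ and wait until $k$ distinct coordinates have been redrawn again. These form $U$, and the current point is $y$. The waiting rules depend only on the indices, so the redrawn bits have the right distribution. ■

Until Section 4.5 we assume that $\mu$ is known and that $|\mu_i|<1$ for all $i$. No bound will depend on $\mu$.

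Complex functions on the cube have the inner product $\langle f_1,f_2\rangle=\mathbf E[\overline{f_1}f_2]$. This space is the tensor product of $n$ two-dimensional spaces. For $B\subseteq[n]$, let $\mathcal H_B$ be the factor belonging to $B$. Norms of vectors are Euclidean, and norms of operators are operator norms unless marked $F$ for Frobenius.

A *guess* is a product function $g=\bigotimes_i g_i$ with $\|g_i\|=1$ for all $i$. For two guesses put

$$d(g_i,h_i)=1-|\langle g_i,h_i\rangle|^2=\tfrac12\|g_ig_i^*-h_ih_i^*\|_F^2,\qquad d(g,h)=\sum_i d(g_i,h_i).$$

Then $d\le n$, and $\sqrt d$ satisfies the triangle inequality. For parities under the uniform distribution, $d$ is Hamming distance.

Given a guess $g$, choose for each coordinate an orthonormal basis $e^i_0=g_i$, $e^i_1$. Write $h_i=h_{i0}e^i_0+h_{i1}e^i_1$, so that $d(g_i,h_i)=|h_{i1}|^2$. Let $E^i_{ab}=e^i_a(e^i_b)^*$, acting on coordinate $i$. For $0<p\le1/2$, the *damping operator* is

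$$\Gamma=\Gamma_{g,p}=\bigotimes_i\Gamma_i,\qquad \Gamma_i=E^i_{00}+(1-p)E^i_{11}.$$

For $g\equiv1$ this is the usual noise operator. We call $\langle f,\Gamma_{g,p}f\rangle$ the *score* of $g$ at rate $p$.

From now on, $h$ is a fixed unknown guess with $|\langle h,f\rangle|\ge\theta$, and $m=\lceil\ln(1/\theta)\rceil$.

**Lemma 7** *Suppose that $d(g,h)\le\ell$ and $p=m/\ell\le1/2$. Let $F=\Gamma^{1/2}f$, and let $h'$ be the guess obtained by normalizing $\Gamma^{-1/2}h$. Then*

$$|\langle h',F\rangle|\ge e^{-2m},\qquad d(g,h')\le2\ell,\qquad d(h,h')\le p^2\ell.$$

*In particular, the score of $g$ is at least $e^{-4m}$.*

**Proof** Let $d_i=|h_{i1}|^2$. We have $\langle\Gamma^{-1/2}h,F\rangle=\langle h,f\rangle$ and

$$\|\Gamma^{-1/2}h\|^2=\prod_i\Big(1+\frac{p\,d_i}{1-p}\Big)\le e^{2m}.$$

This gives the first bound, and hence the bound on the score $\|F\|^2$. The vector $h_i'$ is $(h_{i0},h_{i1}/\sqrt{1-p})$ divided by a number that is at least one. Therefore $|h'_{i1}|^2\le2d_i$, and

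$$d(h_i,h'_i)=|h_{i0}h'_{i1}-h_{i1}h'_{i0}|^2\le d_i\big((1-p)^{-1/2}-1\big)^2\le p^2d_i.\qquad■$$

## 3. Utility Algorithms

In Sections 3.1 and 3.2 we fix a guess $g$, a rate $p\le1/2$, and a partition of $[n]$ into blocks $B_1,\dots,B_k$, some of which may be empty. We put $F=\Gamma^{1/2}f$.

### 3.1 A Tensor That the Walk Can Estimate

Block $t$ has the alphabet $\Sigma_t=\{\emptyset\}\cup(B_t\times\{0,1\})$. Let $K_t=\mathbb C^{\Sigma_t}$, with standard basis $(\mathbf e_\sigma)$. To each symbol we attach an operator on $\mathcal H_{B_t}$:

$$a_\emptyset=I,\qquad a_{(i,b)}=\sqrt{p/2}\;E^i_{b1}.$$

For a word $\sigma\in\Sigma_1\times\dots\times\Sigma_j$, let $a_\sigma=a_{\sigma_1}\otimes\dots\otimes a_{\sigma_j}$, acting as the identity on later blocks. For $v$ in $K_1\otimes\dots\otimes K_j$, or in a single $K_t$, let $a(v)=\sum_\sigma\overline{v_\sigma}\,a_\sigma$. Define the positive semidefinite matrix $\rho_j$ on $K_1\otimes\dots\otimes K_j$ by

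$$\rho_j(\sigma,\sigma')=\langle a_{\sigma'}F,a_\sigma F\rangle,\qquad\text{so that}\qquad\langle v,\rho_jv\rangle=\|a(v)F\|^2.$$

**Lemma 8** *We have $\operatorname{tr}\rho_j\le1$. Moreover, from one noisy pair at rate $p$ we can compute in polynomial time a matrix $Z_t$ on each $K_t$ such that, for all unit vectors $v,v'\in K_1\otimes\dots\otimes K_j$, the variable*

$$f(x)f(y)\,\langle v,(Z_1\otimes\dots\otimes Z_j)v'\rangle\prod_{t>j}Z_t(\emptyset,\emptyset)\tag{1}$$

*has mean $\langle v,\rho_jv'\rangle$ and second moment at most one. The case $j=0$ estimates the score.*

**Proof** Let $N_t=\sum_{i\in B_t}E^i_{11}$. On block $t$, the damping operator is $(1-p)^{N_t}$ and $\sum_\sigma a_\sigma^*a_\sigma=I+pN_t$. Since $(1+pN)(1-p)^N\le1$ for $N\ge0$, we get $\operatorname{tr}\rho_j\le\|f\|^2\le1$.

Say that a function $Z$ of $(x_B,y_B,U\cap B)$ *represents* an operator $A$ on $\mathcal H_B$ if

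$$\mathbf E\big[Z\,\overline{f_1(y_B)}f_2(x_B)\big]=\langle f_1,Af_2\rangle\quad\text{for all }f_1,f_2\in\mathcal H_B.$$

By independence, a product of such variables over disjoint sets represents the tensor product of their operators. For one coordinate, define

$$Z_i^{00}=\mathbf 1[i\notin U]+\mathbf 1[i\in U]\,e^i_0(y_i)\overline{e^i_0(x_i)},\qquad Z_i^{ab}=\frac{\mathbf 1[i\in U]}{\sqrt p}\,e^i_a(y_i)\overline{e^i_b(x_i)}\quad(ab\ne00).$$

Given $i\in U$, the bits $x_i$ and $y_i$ are independent. Hence $Z_i^{00}$ represents $\Gamma_i$, each other $Z_i^{ab}$ represents $\sqrt p\,E^i_{ab}$, and the four variables are orthonormal. It follows that the variables $Z^\pi=\prod_{i\in B_t}Z_i^{\pi_i}$, for patterns $\pi\in\{00,01,10,11\}^{B_t}$, are orthonormal.

For $\sigma,\sigma'\in\Sigma_t$, the operator $\Gamma^{1/2}a_{\sigma'}^*a_\sigma\Gamma^{1/2}$ on block $t$ is represented by a multiple $\kappa Z^\pi$ of one of these variables. We let $Z_t(\sigma,\sigma')$ be that multiple. The cases are as follows.

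| $(\sigma,\sigma')$ | entries of $\pi$ other than $00$ | $\kappa^2$ |
|---|---|---|
| $(\emptyset,\emptyset)$ | none | $1$ |
| $((i,b),\emptyset)$ | $b1$ at $i$ | $(1-p)^{b+1}/2$ |
| $(\emptyset,(i,b))$ | $1b$ at $i$ | $(1-p)^{b+1}/2$ |
| $((i,b),(i,b'))$ | $11$ at $i$ | $\mathbf 1[b=b']\,p(1-p)^2/4$ |
| $((i,b),(i',b'))$, $i\neq i'$ | $b1$ at $i$ and $1b'$ at $i'$ | at most $1/4$ |

For each pattern, the sum of $\kappa^2$ over the pairs that produce it is at most one. Indeed, a single $11$ gives $(1-p)^2(1+p/2)$, and a two-coordinate pattern arises from at most two pairs. By Cauchy–Schwarz, the map $A\mapsto\sum_{\sigma,\sigma'}A_{\sigma\sigma'}Z_t(\sigma,\sigma')$ is therefore a contraction from the Frobenius norm to $L^2$.

The blocks are independent, and a tensor product of Hilbert space contractions is a contraction. Apply this to the matrix with entries $\overline{v_\sigma}v'_{\sigma'}$, and use $|f|\le1$, to bound the second moment of (1). The formula for the mean follows from the definition of representation. ■

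### 3.2 The SKETCH Algorithm

The matrices $\rho_j$ are too large to write down. We instead build subspaces $V_0=\mathbb C$ and $V_j\subseteq V_{j-1}\otimes K_j$ of small dimension. An orthonormal basis of $V_j$ is stored by its coordinates in $V_{j-1}\otimes K_j$.

For $v,v'\in V_{j-1}\otimes K_j$, any quantity $\langle v,(A_1\otimes\dots\otimes A_j)v'\rangle$ can then be computed in polynomial time: compress $A_1$ to $V_1$, tensor with $A_2$, compress to $V_2$, and so on. Inner products with product vectors are computed in the same way.

```
Input: guess g, rate p, blocks B_1,...,B_k, tolerance τ
Output: a subspace V of K_1 ⊗ ... ⊗ K_k
1: V_0 ← C
2: for j = 1,...,k do
3:    Using (1), compute a Hermitian estimate of the compression of ρ_j
      to V_{j-1} ⊗ K_j, with error at most τ²/4 in operator norm
4:    V_j ← span of its eigenvectors with eigenvalue at least 3τ²/4
5: return V = V_k
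```
**Algorithm 1: SKETCH**

**Lemma 9** ***SKETCH*** *runs in time $\mathrm{poly}(n,k,1/\tau)$, and $\dim V\le2/\tau^2$. Let $\Pi$ be the orthogonal projection onto $V$. For all unit vectors $w_t\in K_t$ and all $\eta_t\in\mathcal H_{B_t}$, if $\phi_t=a(w_t)^*\eta_t$, then*

$$\big|\langle\phi,F\rangle-\langle\eta,a(\Pi w)F\rangle\big|\le k\tau\prod_t\max(\|\eta_t\|,\|\phi_t\|),$$

*where $w$, $\eta$ and $\phi$ are the tensor products of the $w_t$, $\eta_t$ and $\phi_t$.*

**Proof** The quadratic form of $\rho_j$ is at least $\tau^2/2$ on unit vectors of $V_j$. Since $\operatorname{tr}\rho_j\le1$, we have $\dim V_j\le2/\tau^2$. Thus line 3 estimates polynomially many entries, each by Lemma 8. On the orthogonal complement of $V_j$ in $V_{j-1}\otimes K_j$ we have $\|a(v)F\|\le\tau\|v\|$.

Let $\Pi_j$ project onto $V_j$, and set

$$\beta_j=\langle\eta_{\le j}\otimes\phi_{>j},\,a(\Pi_jw_{\le j})F\rangle.$$

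We must bound $|\beta_0-\beta_k|$. Because $\phi_j=a(w_j)^*\eta_j$,

$$\beta_{j-1}-\beta_j=\langle\eta_{\le j}\otimes\phi_{>j},\,a(v)F\rangle,\qquad v=(\Pi_{j-1}\otimes I-\Pi_j)w_{\le j}.$$

The vector $v$ lies in the complement just mentioned and has norm at most one. Summing over $j$ gives the lemma. ■

### 3.3 The ROUND Algorithm

Our second utility takes a tensor that has a small overlap with an unknown product vector, and it recovers partial information about most of the factors. It uses no examples. A standard complex Gaussian vector has independent coordinates of mean square one.

```
Input: unit vector T in a subspace V stored as above; M > 1
Output: subspaces Y_t of K_t, each of dimension at most 2M
1: T_0 ← T
2: for t = 1,...,k do
3:    S_t ← partial trace of T_{t-1} T_{t-1}* / ||T_{t-1}||²
            over K_{t+1},...,K_k
4:    Y_t ← span of the eigenvectors of S_t with eigenvalue ≥ 1/(2M)
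5:    Draw a standard complex Gaussian z_t in K_t
6:    T_t ← (z_t* ⊗ I) T_{t-1}
```
**Algorithm 2: ROUND**

Each $S_t$ has trace one, which gives the dimension bound. Before normalization, its entries have the form $\langle T,(A_1\otimes\dots\otimes A_k)T\rangle$, so **ROUND** takes polynomial time. We write $P_Y$ for the orthogonal projection onto $Y$.

**Lemma 10** *Let $w_t\in K_t$ be unit vectors with $|\langle w_1\otimes\dots\otimes w_k,T\rangle|\ge e^{-C'k}$. With probability at least $(e^{-M}/8)^k$, all but at most $(2C'+3)k/\ln M$ of the indices $t$ satisfy $\|P_{Y_t}w_t\|^2\ge1/(2M)$.*

**Proof** Put $q_t=|\langle w_{>t},T_t\rangle|^2/\|T_t\|^2$ and $s_t=\langle w_t,S_tw_t\rangle$. Then $q_0\ge e^{-2C'k}$ and $q_k\le1$.

Condition on the first $t-1$ steps. Write $z_t=\zeta w_t+z'$ with $z'\perp w_t$, so that $\zeta$ and $z'$ are independent. We have

$$\langle w_{>t},T_t\rangle=\overline\zeta\,\langle w_{\ge t},T_{t-1}\rangle+\langle z'\otimes w_{>t},T_{t-1}\rangle,\tag{2}$$

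$$\|T_t\|^2/\|T_{t-1}\|^2=\langle z_t,S_tz_t\rangle\le2|\zeta|^2s_t+2\langle z',S_tz'\rangle.$$

Consider three events.

- The event $M\le|\zeta|^2\le2M$ has probability at least $e^{-M}/2$.
- Independently, $\langle z',S_tz'\rangle\le2$ with probability at least $1/2$, by Markov's inequality.
- Given these two, the modulus of (2) is at least that of its first term with probability at least $1/2$. This follows from the symmetry $z'\mapsto-z'$.

When all three occur,

$$q_t\ge q_{t-1}\cdot\frac{M}{4(Ms_t+1)}.$$

This factor is always at least $1/8$, and it is at least $M/8$ if $s_t<1/M$. Suppose that the events occur at every step, and that $b$ indices have $s_t<1/M$. Then $M^b8^{-k}\le e^{2C'k}$, which bounds $b$ as claimed. Every other index satisfies $1/M\le s_t\le\|P_{Y_t}w_t\|^2+1/(2M)$. ■

## 4. Finding a Weak Approximator

### 4.1 Intuitive Description

Suppose that we hold a guess $g$ within distance $\ell$ of $h$. At rate $p=m/\ell$, damping around $g$ costs only a factor polynomial in $\theta$ (Lemma 7). Split the coordinates at random into $m$ blocks. In each block, the difference between $g$ and $h$ can be described by a vector $u_t\in K_t$.

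If $w_t$ is correlated with $u_t$, then on that block $h$ is nearly an eigenvector of $a(w_t)^*$, with an eigenvalue bounded away from zero. The correlation of $f$ with $h$ then forces the output of **SKETCH** to overlap with a product involving many of the $w_t$. **ROUND** turns this overlap into partial information about those $w_t$. We apply this argument with $w_t$ equal to the part of $u_t$ that is still unknown. A constant number of repetitions determines most of the $u_t$ accurately, and so reduces $\ell$ by a constant factor.

This step loses a constant factor in each block. With only $m$ blocks, it succeeds with probability $\mathrm{poly}(\theta)$. Branching that much at each of $\log n$ scales would take quasi-polynomial time, so we prune between scales: few well-separated guesses can have a large score.

The search stops at $\ell=O(m)$. At that point a constant noise rate is affordable, and one more call to **SKETCH** produces a hypothesis. We never identify $h$ exactly, and Proposition 16 explains why we should not try.

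### 4.2 The REFINE Algorithm

For a unit vector $h_i$, written in the basis of $g$, define

$$u(h_i)=\big(h_{i1}\overline{h_{i0}},\ |h_{i1}|^2\big)\in\mathbb C^2.$$

This is a row of the matrix $h_ih_i^*$. A difference of two such matrices is Hermitian with trace zero, so

$$\|u(h_i)\|^2=d(g_i,h_i),\qquad\|u(h_i)-u(\tilde h_i)\|^2=d(h_i,\tilde h_i).\tag{3}$$

The image of $u$ is the sphere $\{(z,s)\in\mathbb C\times\mathbb R:|z|^2+(s-\frac12)^2=\frac14\}$, on which nearest points are easy to compute.

Fix the absolute constants

$$\alpha=10^{-8},\quad C_1=10+2\ln\frac2\alpha,\quad M=e^{4(2C_1+3)/\alpha},\quad R=1+\Big\lceil\frac{16M}{\alpha}\ln\Big(1+\frac2{\alpha^2}\Big)\Big\rceil.$$

Also fix $0<p_0\le1/400$ small enough that $4(\sqrt{p_0}/\alpha)^{1/2}\le e^{-3/\alpha}$. Let $\lambda=e^{-4m}(\alpha/2)^m$.

```
Input: guess g, radius ℓ with p = m/ℓ ≤ p_0
Output: a guess g'
1: Put each coordinate independently into one of m blocks, uniformly
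2: V ← SKETCH(g, p, blocks, τ = λ/(2m)); if V = {0}, return g
3: Q_t ← span(e_∅) for every t
4: repeat R times
5:    T ← a uniformly chosen vector of the stored basis of V
6:    (Y_1,...,Y_m) ← ROUND(T, M)
7:    Q_t ← Q_t + Y_t for every t
8: û_t ← p^(-1/2) times a standard complex Gaussian in Q_t, for every t
9: For i in B_t, choose g'_i with u(g'_i) nearest to the
   coordinates (i,0), (i,1) of û_t
10: return g'
```
**Algorithm 3: REFINE**

**Lemma 11** ***REFINE*** *runs in time $\mathrm{poly}(n,1/\theta)$. If $d(g,h)\le\ell$, then with probability $e^{-O(m)}$ or more it returns $g'$ with $d(g',h)\le\ell/200$.*

**Proof** The time bound follows from Lemma 9, since $1/\tau=e^{O(m)}$.

Take $h'$ from Lemma 7, and let $h'_{(t)}$ be its factor on block $t$. Let $u_t\in K_t$ have coordinate $\emptyset$ equal to zero and coordinates $(i,0),(i,1)$ equal to $u(h'_i)$. By (3), $\sum_t\|u_t\|^2\le2\ell=2m/p$. Each coordinate contributes at most one to this sum, so over the random partition

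$$\mathbf E\sum_t\|u_t\|^4\le2\ell+4\ell^2/m\le5m/p^2.$$

With probability at least $1/2$, therefore,

$$\sum_t\|u_t\|^4\le10m/p^2.\tag{4}$$

We assume (4) from now on.

At any point of the execution, let $r_t=u_t-P_{Q_t}u_t$. Call block $t$ *active* if $\|r_t\|^2\ge\alpha^2/p$, and let $X$ be the set of active blocks. The norms $\|r_t\|$ never increase.

*Step 1: the sketch sees the residuals.* Suppose that $|X|\ge\alpha m$. We show that there is a set $J\subseteq X$ with $|J|\ge|X|/2$ such that

$$\|\Pi w\|\ge\lambda/2,\qquad\text{where}\quad w=\bigotimes_tw_t,\quad w_t=\begin{cases}r_t/\|r_t\|&t\in J,\\ \mathbf e_\emptyset&t\notin J.\end{cases}\tag{5}$$

For $t\in X$, put $v=r_t/\|r_t\|$. This vector is orthogonal to $\mathbf e_\emptyset$, so

$$a(v)^*=\sum_{i\in B_t}O_i,\qquad O_i=\sqrt{p/2}\,\big(v_{(i,0)}E^i_{10}+v_{(i,1)}E^i_{11}\big).$$

By the definition of $u$,

$$\nu_t:=\langle h'_{(t)},a(v)^*h'_{(t)}\rangle=\sqrt{p/2}\,\langle u_t,v\rangle=\sqrt{p/2}\,\|r_t\|\ge\alpha/\sqrt2.$$

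The vectors $(O_i-\langle h_i',O_ih_i'\rangle)h'_{(t)}$ are mutually orthogonal, because $h'_{(t)}$ is a product. Their squared norms sum to at most $\sum_i\|O_i\|^2\le p/2$. Hence

$$h'_{(t)}=\chi_t+\xi_t,\qquad\chi_t=a(v)^*h'_{(t)}/\nu_t,\qquad\|\xi_t\|\le\sqrt p/\alpha\le1,\qquad\|\chi_t\|\le2.$$

Expand $h'=\sum_{J\subseteq X}\phi^J$, where $\phi^J$ has the factor $\chi_t$ for $t\in J$, the factor $\xi_t$ for $t\in X\setminus J$, and the factor $h'_{(t)}$ elsewhere. The terms with $|J|<|X|/2$ have total norm at most

$$\big(4(\sqrt p/\alpha)^{1/2}\big)^{|X|}\le e^{-3m}.$$

We know that $|\langle h',F\rangle|\ge e^{-2m}$ and $\|F\|\le1$. So some $J$ with $|J|\ge|X|/2$ satisfies

$$|\langle\phi^J,F\rangle|\ge2^{-m}(e^{-2m}-e^{-3m})\ge e^{-4m}.$$

Apply Lemma 9 to the vectors $w_t$ of (5). For $t\in J$ take $\eta_t=h'_{(t)}/\nu_t$, and for $t\notin J$ take $\eta_t$ to be the factor of $\phi^J$ on block $t$. Then $\phi=\phi^J$, and each maximum in Lemma 9 is at most $2/\alpha$. By the choice of $\tau$,

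$$|\langle\eta,a(\Pi w)F\rangle|\ge e^{-4m}/2.$$

The left side is at most $(2/\alpha)^m\|\Pi w\|$, because $\operatorname{tr}\rho_m\le1$. This proves (5).

*Step 2: the residuals shrink.* Suppose that an iteration of lines 5–7 begins with $|X|\ge\alpha m$. By (5) and $\dim V\le2/\tau^2$, some basis vector $T$ has

$$|\langle w,T\rangle|\ge\frac{\lambda\tau}{2\sqrt2}\ge e^{-C_1m}.$$

It is chosen with probability at least $\tau^2/2$. By Lemma 10 and the choice of $M$, with overall probability at least $e^{-O(m)}$ all but $\alpha m/4$ blocks then satisfy $\|P_{Y_t}w_t\|^2\ge1/(2M)$. In that case at least $\alpha m/4$ of these blocks lie in $J$. For each of them, line 7 multiplies $\|r_t\|^2$ by at most $1-1/(2M)$.

Consider the nonnegative potential

$$\sum_t\ln\big(1+p\|r_t\|^2/\alpha^2\big).$$

By concavity, it is initially at most $m\ln(1+2/\alpha^2)$. When an active block shrinks as above, its term falls by at least $1/(4M)$. A successful iteration thus lowers the potential by at least $\alpha m/(16M)$, and this cannot happen $R$ times. Since $R$ is a constant, with probability at least $e^{-O(m)}$ the loop ends with $|X|<\alpha m$. In that event, Cauchy–Schwarz and (4) give

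$$\sum_t\|r_t\|^2\le\alpha^2\ell+\sum_{t\in X}\|u_t\|^2\le(\alpha^2+\sqrt{10\alpha})\,\ell.$$

*Step 3: the new guess.* Each $Q_t$ has dimension at most $1+2MR$, a constant. From the Gaussian density, the event $\|\hat u_t-P_{Q_t}u_t\|^2\le\alpha^2/p$ has probability at least $c_0\exp(-2p\|u_t\|^2)$, for an absolute constant $c_0>0$. These events are independent, so all of them occur with probability at least $c_0^me^{-4m}$. When they do,

$$\sum_t\|\hat u_t-u_t\|^2\le(2\alpha^2+\sqrt{10\alpha})\,\ell\le4\sqrt\alpha\,\ell.$$

Passing to the nearest point in line 9 at most doubles the error in each coordinate. By (3), $d(g',h')\le16\sqrt\alpha\,\ell$. Finally, Lemma 7 and the triangle inequality give

$$d(g',h)\le2(16\sqrt\alpha+p^2)\,\ell\le\ell/200.\qquad■$$

### 4.3 Keeping the List Short

**Lemma 12** *Let $p=m/\ell\le1/2$. A set of guesses that have scores at least $e^{-4m}/2$ at rate $p$, and pairwise distances greater than $32\ell$, has at most $4e^{4m}$ members.*

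**Proof** For positive semidefinite $A$ and $B$ we have $\|A^{1/2}B^{1/2}\|\le\|A+B\|/2$. To see this, note that

$$\begin{pmatrix}A&A^{1/2}B^{1/2}\\B^{1/2}A^{1/2}&B\end{pmatrix}$$

is positive semidefinite with norm $\|A+B\|$. An off-diagonal block of a positive semidefinite matrix has at most half the norm of the matrix.

Let $\Gamma$ and $\Gamma'$ belong to guesses $g$ and $g'$. In each coordinate,

$$\tfrac12\|\Gamma_i+\Gamma'_i\|=1-\tfrac p2\big(1-|\langle g_i,g_i'\rangle|\big)\le1-\tfrac p4\,d(g_i,g'_i).$$

Multiplying over the coordinates gives $\|\Gamma^{1/2}\Gamma'^{1/2}\|\le e^{-p\,d(g,g')/4}$. For two members of the set, this is at most $e^{-8m}$.

Suppose that there are $N$ members. The sum of their damping operators has the same norm as the block matrix of the products $\Gamma^{1/2}\Gamma'^{1/2}$, and this norm is at most $1+Ne^{-8m}$. Adding the scores gives $Ne^{-4m}/2\le1+Ne^{-8m}$, and the bound follows. ■

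### 4.4 The Last Scale

**Lemma 13** *Given a guess $g$ and a number $\ell$, we can compute in time $\mathrm{poly}(n,1/\theta,e^\ell)$ a list of functions with values in $[-1,1]$. If $d(g,h)\le\ell$, then some $\psi$ in the list has $\mathbf E[f\psi]\ge1/\mathrm{poly}(n,1/\theta,e^\ell)$.*

**Proof** Run **SKETCH** with $p=1/2$, the $n$ singleton blocks, and $\tau=\theta e^{-4\ell}/(2n)$. In Lemma 9 take

$$\kappa_i=\sqrt{1+7|h_{i1}|^2},\qquad w_i=\big(h_{i0}\mathbf e_\emptyset+2\sqrt2\,h_{i1}\mathbf e_{(i,0)}\big)/\kappa_i,\qquad\eta_i=\kappa_ig_i.$$

Then $w_i$ is a unit vector and

$$\phi_i=h_{i0}e^i_0+\sqrt2\,h_{i1}e^i_1=\Gamma_i^{-1/2}h_i.$$

Thus $\langle\phi,F\rangle=\langle h,f\rangle$. Also $\|\phi_i\|\le\kappa_i$ and $\prod_i\kappa_i\le e^{4\ell}$. Lemma 9 gives $|\langle g,a(\Pi w)F\rangle|\ge\theta e^{-4\ell}/2$. Since $\dim V\le2/\tau^2$, some basis vector $v$ of $V$ satisfies

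$$|\langle G_v,f\rangle|\ge\gamma_0:=\theta e^{-4\ell}\tau/3,\qquad\text{where }G_v=\Gamma^{1/2}a(v)^*g.$$

The map $v\mapsto G_v$ is a tensor product of contractions. In coordinate $i$, it sends $\mathbf e_\emptyset$, $\mathbf e_{(i,0)}$ and $\mathbf e_{(i,1)}$ to $e_0^i$, $e^i_1/\sqrt8$ and $0$. So $\|G_v\|\le1$. Each value $G_v(x)$ is the inner product of a product vector with $v$, and is computable in polynomial time.

One of the four functions $\pm\operatorname{Re}G_v$, $\pm\operatorname{Im}G_v$ has correlation at least $\gamma_0/2$ with $f$. Clipping it to $[-4/\gamma_0,4/\gamma_0]$ changes the correlation by at most $\gamma_0/4$, because $\|G_v\|\le1$ and $|f|\le1$. After rescaling to $[-1,1]$, its correlation is at least $\gamma_0^2/16$. We output these four clipped functions for every basis vector $v$. ■

### 4.5 The WEAK Algorithm

```
Input: θ
Output: a function ψ with values in [-1,1]
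1: L ← {the constant guess 1};  ℓ ← n
2: while ℓ > m/p_0 do
3:    Run REFINE(g, ℓ) e^(C_2 m) log n times for each g in L
4:    Estimate the score of each output at rate 200m/ℓ, to within
      e^(-4m)/4; keep those whose estimate is at least 3e^(-4m)/4
5:    L ← a maximal subset of these with pairwise distances > 32ℓ/200
6:    ℓ ← ℓ/2
7: Apply Lemma 13 to every g in L
8: return the function with the largest estimated correlation with f
   (or 0 if there is none)
```
**Algorithm 4: WEAK**

**Proof of Theorem 5** First suppose that $\mu$ is known and that $|\mu_i|<1$ for all $i$. Normalizing a bounded product function does not decrease its correlation with $f$. We may therefore take $h$ to be a guess with $|\langle h,f\rangle|\ge\theta$.

We claim that $L$ always contains a guess within distance $\ell$ of $h$. This holds initially because $d\le n$. Suppose that it holds at the start of an iteration. For a large enough constant $C_2$, Lemma 11 shows that with probability at least $1-1/(100n)$, line 3 produces some $g'$ with $d(g',h)\le\ell/200$. The rate in line 4 is at most $1/2$, and Lemma 7 with radius $\ell/200$ shows that $g'$ is kept. By maximality, the new list has a member within distance $32\ell/200$ of $g'$. The distance of that member from $h$ is at most

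$$(1+\sqrt{32})^2\,\ell/200\le\ell/2.$$

This proves the claim.

By Lemma 12, the list never has more than $4e^{4m}$ members, whether or not $h$ exists. There are $O(\log n)$ iterations, and at the end $e^\ell=e^{O(m)}=\mathrm{poly}(1/\theta)$. The running time is therefore polynomial. By Lemma 13, some function considered in line 8 has correlation at least $1/\mathrm{poly}(n,1/\theta)$ with $f$. Estimating the correlations to a quarter of that bound selects a function with at least half of it.

Now let $\mu\in[-1,1]^n$ be unknown. At threshold $\theta/2$, the algorithm above uses at most $N$ noisy pairs and guarantees a correlation $\gamma$. Here $N$ and $1/\gamma$ are polynomial in $n/\theta$ and *do not depend on the distribution*. Let $\beta=\gamma\theta/(100nN)$. Using independent examples, compute $\tilde\mu\in(-1,1)^n$ with $|\tilde\mu_i-\mu_i|\le\beta$ for all $i$. Run the algorithm as though the distribution were $\mathcal D_{\tilde\mu}$.

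The $N$ pairs it receives are within total variation distance $Nn\beta\le1/100$ of $N$ pairs for $\tilde\mu$. The expectation of a function bounded by one differs by at most $n\beta$ between $\mathcal D_\mu$ and $\mathcal D_{\tilde\mu}$. So the given bounded product function has correlation at least $\theta/2$ under $\mathcal D_{\tilde\mu}$, and the output has correlation at least $\gamma/2$ under $\mathcal D_\mu$.

Repeating the algorithm and testing its outputs makes the failure probability as small as desired, at logarithmic cost. Lemma 6 supplies the noisy pairs. ■

## 5. TOP Learning and Agnostic Learning

**Proof of Theorem 3** We use the booster of Kalai and Kanade (2009). Assume that $\epsilon\le1/2$, and set $\theta=\epsilon/W$ and $\gamma=(\theta/n)^C\le\epsilon$.

Maintain a real-valued function $S$, initially zero. Put $H=\operatorname{sgn}(S)$, with $\operatorname{sgn}(0)=1$, and put $\omega=\min(1,e^{-fS})$. The value of $\omega f$ can be computed from a labeled example, so the walk for $f$ provides a walk for $\omega f$.

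In each round, apply Theorem 5 to $\omega f$ to obtain $\psi$. Estimate the correlations of $\omega f$ with $\psi$ and with $-H$, to within $\gamma/4$. If either estimate is at least $3\gamma/4$, add $\gamma/2$ times the corresponding function to $S$. Otherwise, output $H$.

Let $\Phi(z)=1-z$ for $z\le0$ and $\Phi(z)=e^{-z}$ for $z>0$. Its derivative is 1-Lipschitz, and $\Phi'(fS)=-\omega$. Each update lowers $\mathbf E[\Phi(fS)]$ by at least $\gamma^2/4-\gamma^2/8$. This expectation starts at one and stays positive, so there are at most $8/\gamma^2$ updates.

At termination, both correlations are below $\gamma$. By Theorem 5, no bounded product function has correlation $\theta$ or more in modulus with $\omega f$. Hence every real $c$ of product norm at most $W$ satisfies

$$\mathbf E[\omega(fc-fH)]\le W\theta+\gamma\le2\epsilon.$$

We also have, pointwise,

$$\omega(fc-fH)\ge\min(1,fc)-fH.$$

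Indeed, where $fH=-1$ we have $\omega=1$, and where $fH=1$ the inequality follows from $0\le\omega\le1$. Therefore

$$\Pr[H\ne f]=\tfrac12\big(1-\mathbf E[fH]\big)\le\tfrac12\,\mathbf E[\max(0,1-fc)]+\epsilon.\qquad■$$

**Proof of Corollary 4** Parities and indicators of conjunctions are bounded product functions. A decision tree with $W$ leaves thus has product norm at most $W$.

Every halfspace can be written as $\operatorname{sgn}(b\cdot x-b_0)$ with integers of magnitude $2^{O(n\log n)}$ (Muroga et al., 1961). Choose $N=2^{O(n\log n)}$ greater than $2\max_x|b\cdot x-b_0|$, and view $\operatorname{sgn}$ as a function on $\mathbb Z_N$. It is $1$ on an interval and $-1$ elsewhere, so its Fourier coefficients have total magnitude $O(\log N)$. A character of $\mathbb Z_N$ evaluated at $b\cdot x-b_0$ is a bounded product function of $x$. Every halfspace therefore has product norm $O(n\log n)$.

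If $c$ is Boolean, then $\frac12\max(0,1-fc)$ is the indicator of $f\ne c$. This proves (b).

For (a), write $f=\operatorname{sgn}(P)$, where $P$ is an integer combination of parities, conjunctions or halfspaces. For DNF, $P$ is the number of satisfied terms minus one. Then $c=2P+1$ has product norm $O(Wn\log n)$ and satisfies $fc\ge1$ everywhere. ■

## 6. Proper Learning

Theorem 5 also lets a passive learner build a substitute for $f$, which it can then query freely. The argument is the standard one for weak regularity (see Trevisan et al., 2009).

**Theorem 14** *From a product random walk oracle for any $f:\{-1,1\}^n\to[-1,1]$ and any unknown $\mu$, we can compute in time $\mathrm{poly}(n,1/\theta)$ a function $f^\circ$ with values in $[-1,1]$ such that, with high probability, $|\mathbf E[(f-f^\circ)h]|\le\theta$ for every bounded product function $h$.*

**Proof** Start with $f^\circ=0$, and let $\gamma=(\theta/2n)^C$. Apply Theorem 5 to $(f-f^\circ)/2$ with threshold $\theta/2$. Estimate the correlation of the output $\psi$ with $(f-f^\circ)/2$ to within $\gamma/4$.

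If the estimate is below $3\gamma/4$, stop; Theorem 5 then gives the conclusion. Otherwise $\mathbf E[(f-f^\circ)\psi]\ge\gamma$. Replace $f^\circ$ by $f^\circ+\gamma\psi$, clipped to $[-1,1]$, and repeat. Each such step lowers $\|f-f^\circ\|^2$ by at least $\gamma^2$. ■

**Corollary 15** *From a uniform random walk, all Fourier coefficients of magnitude at least $\theta$ of a $[-1,1]$-valued function can be found in time $\mathrm{poly}(n,1/\theta)$. Hence, in the uniform random walk model, parities are properly agnostically learnable in polynomial time.*

**Proof** Apply Theorem 14 with accuracy $\theta/2$. Every coefficient that we seek has magnitude at least $\theta/2$ in $f^\circ$. The algorithm of Kushilevitz and Mansour (1993) lists all such coefficients in polynomial time using queries to $f^\circ$, which we can answer ourselves. For the last claim, take $\theta=\epsilon/2$ and return the best parity among the listed ones and the constant parity. If no listed parity has positive correlation at least $\theta$, no parity has correlation more than $\theta$, and it suffices to return a parity of correlation at least $-\theta$. By Parseval's identity, one of any $\lfloor 4/\theta^2\rfloor+1$ distinct parities has correlation at least $-\theta/2$, so we also test that many, or all parities if there are fewer. ■

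Under arbitrary product distributions, proper learning of parities is too much to ask.

**Proposition 16** *Unless NP = RP, no algorithm properly agnostically learns parities in time $\mathrm{poly}(n,1/\epsilon)$ under every product distribution, even if it is given $\mu$ and membership queries.*

**Proof** We reduce from maximum cut. Take a graph on $[n]$ with edge set $\mathcal E\neq\emptyset$. Let each of $x_1,\dots,x_n$ be $-1$ with probability $1/n$, and put $q=n^{-2}(1-1/n)^{n-2}$. Add an even number $k=O(\log n)$ of uniform bits $z$, with $2^{-k/2}\le q/8$.

Let $f(x,z)=-1$ if the set of $-1$ coordinates of $x$ is an edge. Otherwise, let $f(x,z)$ be the inner product function of $z$, all of whose Fourier coefficients have magnitude $2^{-k/2}$. The correlation of $f$ with the parity of $x_S$ and $z_T$ is then within $q/8$ of

$$\mathbf 1[T=\emptyset]\cdot q\,\big(2\,\mathrm{cut}(S)-|\mathcal E|\big).$$

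A maximum cut contains more than $|\mathcal E|/2$ edges. So any parity whose error is within $q/8$ of optimal has $T=\emptyset$ and gives a maximum cut $S$. The reduction can simulate both oracles. ■

For juntas, proper learning remains possible. We follow the algorithm of Gopalan et al. (2008), as adapted by Jackson and Wimmer, and change only the estimator.

**Proposition 17** *For every unknown product distribution, $k$-juntas are properly agnostically learnable from the random walk in time $\mathrm{poly}(n,(k/\epsilon)^k)$.*

**Proof** As in Section 4.5, we may assume that $\mu$ is known and nondegenerate. Take $g\equiv1$ and $p=1/(k+1)$. Let $\tilde f(S)$ be the Fourier coefficients of $f$ under $\mathcal D_\mu$, and let

$$I_i=\sum_{S\ni i}(1-p)^{|S|-1}\tilde f(S)^2.$$

This is the mean of $f(x)f(y)\,p^{-1/2}Z_i^{11}\prod_{j\ne i}Z_j^{00}$, whose second moment is at most $k+1$. Also $\sum_iI_i\le1/p$. We can therefore find a set $A$ of $O(k^2/\epsilon^2)$ coordinates that includes every $i$ with $I_i\ge\epsilon^2/(ek)$.

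Let $f_K$ be the conditional expectation of $f$ given the coordinates in $K$. The best junta on $K$ has error $(1-\mathbf E|f_K|)/2$. For $|K|\le k$,

$$\|f_K-f_{K\cap A}\|^2\le e\sum_{i\in K\setminus A}I_i\le\epsilon^2.$$

Restricting to $A$ thus costs at most $\epsilon/2$ in error. Empirical error minimization over the $k$-juntas on $A$ completes the proof. ■

## 7. Further Work

Our proof uses the binary alphabet. Over an alphabet of size $q$, the corresponding trace in Lemma 8 grows by a factor of about $q$ in each block, and we do not know how to obtain time polynomial in $q$. It would also be useful to have an algorithm with a modest exponent.

Finally, Gheorghiu (2027) agnostically learns DNF in polynomial time at constant error, using membership queries under the uniform distribution. That algorithm does not rely on a global approximation of the formula by parities, and our results do not reproduce it. Can a random walk replace its queries too?
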